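# Genericity Is Sufficient for Extrapolation in Convolutional Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can independence of mechanisms tell a learner how to split a generator into layers, so that interventions on the hidden layer have the right effect? Besserve, Sun, Janzing and Schölkopf showed that genericity is necessary for this, and that the solution favored by stochastic gradient descent (SGD) in a diagonal model is not generic. We prove that genericity is also sufficient when the second layer is a local filter. The first layer is deterministic and unknown, and the only randomness is one stretch applied to it. If its spectrum is spread out and it does not imitate Gaussian white noise, the most generic solution predicts the effect of every stretch with vanishing error. In the same model, the error of SGD stays bounded away from zero. The proof rests on a product formula for Gowers norms of filtered signals.

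## 1 Introduction

A generator that fits its training distribution can usually be split into layers in many ways, and these splits respond differently to interventions. Besserve et al. (2021), hereafter BSJS, proposed to choose among them by *genericity*: a contrast evaluated on the output should match its average over random transformations of the hidden layer. Their Proposition 3 states that a solution with the correct extrapolations is generic, for contrasts that are constant on the true extrapolated class. Their Proposition 6 states that the balanced solution, which approximates the outcome of SGD, is not generic when the true diagonal coefficients are i.i.d. They conclude that SGD is suboptimal for extrapolation.

That conclusion needs a learner that does better, and a necessary condition does not supply one. Suppose the two diagonal factors $a,b$ of their Proposition 6 have the same law, with square-integrable logarithms, and put $c_i=a_ib_i$. By symmetry, $\mathbb E[\log(a_ib_j)\mid c]=\frac12\log(c_ic_j)$. The balanced solution is then the best possible predictor of the extrapolated log-spectrum.

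**We prove an asymptotic converse, from genericity to correct extrapolation, for generators whose second layer is a local filter** (Theorem 1). We also extend the violation of genericity by SGD to local filters and deterministic first layers, and bound its extrapolation error from below (Theorem 2). Together, these results separate SGD from a learner guided by independence of mechanisms.

**Appendix.** Proofs are in App. A. The results we use from the literature are stated in App. B.

**Related Work.** Modelling independence of mechanisms by a random group element is due to Besserve et al. (2018), and the spectral density ratio to Shajarisales et al. (2015). Later identifiability results without auxiliary variables assume independent latent coordinates (Buchholz et al. 2022) or mixture priors (Kivva et al. 2022).

The closest work is on blind deconvolution. A filter can be recovered from its output if the input is i.i.d. and non-Gaussian (Benveniste et al. 1980; Donoho 1981; Shalvi and Weinstein 1990), or random and sparse (Kuo et al. 2019). We borrow Donoho's principle that filtering moves a signal towards Gaussianity. These results do not cover our setting, because invariance under stretching does not imply independence (Frantzikinakis 2004). Our contribution is a form of the principle that holds for deterministic inputs. Estimation by inverting rank tests goes back to Hodges and Lehmann (1963).

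For SGD we use the small-step limit of Li et al. (2022) and Shalova et al. (2024). The factorizations favored for unconstrained matrices are described by Gatmiry et al. (2023), Ziyin et al. (2024) and Arditi et al. (2026).

## 2 From Genericity to Extrapolation

### 2.1 A Generator with Independent Mechanisms

Fix a dimension $n$, and let $d\to\infty$ through the primes. Signals are real functions on $\Gamma=\mathbb Z_d^n$, with norms $\|k\|_p^p=\mathbb E_x|k(x)|^p$. The group $\mathcal G=GL_n(\mathbb Z_d)$ transforms them by $(g\cdot k)(x)=k(gx)$. For $n=1$ this is the stretching group of BSJS, here acting on $d$ pixels. For images it also contains shears.

A *filter* is a real $h\in\ell^1(\mathbb Z^n)$, with $\ell^p$ norms written $|h|_p$. We put
$$(h*k)(x)=\sum_jh_jk(x-j),\qquad \widehat h(\theta)=\sum_jh_je^{-2\pi i j\cdot\theta}.$$

Fix a compact set $\mathcal K\subset\ell^1$ of filters with $|a|_2=1$ and $\widehat a$ nowhere zero. An example is the set of normalized filters on a given window with $|\widehat a|\ge\kappa>0$. By Wiener's lemma, these filters have inverses in $\ell^1$.

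**Model 1.** Choose any signal $k$ with $\|k\|_2=1$ and any $a^*\in\mathcal K$, both possibly depending on $d$. Then draw $g_0$ uniformly from $\mathcal G$ and put $k^*=g_0\cdot k$. The hidden layer is a uniformly random translate of $k^*$, and the output is obtained by applying $a^*$ to it.

The output distribution determines $c=a^**k^*$ up to translation, and the learner is given $c$. Every $a\in\mathcal K$ provides an exact solution, with first layer $k_a=a^{-1}*c$. With $\tau_t$ denoting translation, its *extrapolation error* is
$$e_g(a)=\min_t\big\|a*(g\cdot k_a)-\tau_t\big(a^**(g\cdot k^*)\big)\big\|_2,\qquad \mathcal E(a)^2=\mathbb E_g\,e_g(a)^2 .$$
A solution with $\mathcal E(a)=0$ is $\mathcal G$-equivalent to the true one in the sense of BSJS.

Let $D(a)=|h|_1-|h|_\infty$, where $h=a^{-1}*a^*$. This vanishes exactly when $a$ equals $a^*$ up to sign and translation.

### 2.2 Measuring Structure in the Hidden Layer

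The Gowers norms of a signal are defined by
$$\|f\|_{U^s}^{2^s}=\mathbb E_{x\in\Gamma,\,t\in\Gamma^s}\prod_{\omega\in\{0,1\}^s}f(x+\omega\cdot t).$$
Let $\mathrm{He}_r$ be the monic Hermite polynomial of degree $r$. For $r,s\ge1$ put
$$N_{r,s}(f)=\big\|\mathrm{He}_r(f/\|f\|_2)\big\|_{U^s}.$$
These quantities are invariant under scaling, translation and $\mathcal G$. We make two assumptions on the sequence of signals $k$.

* **(H1)** $\|k\|_{U^2}\to0$.
* **(H2)** There is no subsequence along which $N_{r,s}(k)\to0$ for all $r,s$.

Assumption (H1) is spectral independence. Indeed, the autocorrelation $C_k(y)=\mathbb E_xk(x)k(x+y)$ has mean square $\|k\|_{U^2}^4$, and
$$\|h*(g\cdot k)\|_2^2=|h|_2^2+\sum_{i\ne j}h_ih_jC_k(g(i-j)).\tag{1}$$
So (H1) holds exactly when $\|h*(g\cdot k)\|_2^2/|h|_2^2\to1$ in probability for every nonzero $h$.

Assumption (H2) holds whenever the pixel histogram of $k$ stays away from the standard Gaussian. This is because $N_{r,1}(k)\to0$ for all $r$ forces all moments to become Gaussian.

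**Example 1.** The chirp $k(x)=\sqrt2\cos(2\pi x^2/d)$, normalized, satisfies both assumptions. However,
$$\mathbb E_x\,k(x)k(x+g)^2k(x+2g)=\tfrac12\cos(4\pi g^2/d)+o(1)\qquad(g\neq0),$$
whereas independent pixels would give zero. Neighboring pixels thus remain dependent after a typical stretch, and the usual cumulant identities of blind deconvolution fail.

The next formula replaces those identities. "Bounded moments" means $\sup_d\|f\|_p<\infty$ for every finite $p$, and $o_P$ refers to a uniform $g\in\mathcal G$.

**Proposition 1 (Product formula).** *Let $s\ge3$, let $f$ have bounded moments, and assume $\|f\|_{U^{s-1}}\to0$. For every finitely supported filter $h$,*
$$\|h*(g\cdot f)\|_{U^s}^{2^s}=\|f\|_{U^s}^{2^s}\sum_{x\in\mathbb Z^n,\ t\in(\mathbb Z^n)^s}\ \prod_\omega h_{x+\omega\cdot t}+o_P(1).$$

### 2.3 The Most Generic Solution Extrapolates

Call $(r,s)$ *admissible* unless it is $(1,1)$, $(1,2)$ or $(2,1)$. List the corresponding functionals as $N_1,N_2,\dots$, and define contrasts of the output distribution by
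$$\varphi_i(c)=\max_{b\in\mathcal K}N_i(b^{-1}*c).$$
The generic ratio of BSJS is $\rho_i(a)=\varphi_i(c)/\mathbb E_g\varphi_i(a*(g\cdot k_a))$. To combine the contrasts, we use ranks in place of averages.

**Definition 1.** Let
$$p_i(a)=\mathbb P_g\big[\varphi_i(a*(g\cdot k_a))\ge\varphi_i(c)\big],\qquad \Pi(a)=\min_{i\ge1}2^ip_i(a).$$
A *most generic solution* $\tilde a$ is a maximizer of $\Pi$ on $\mathcal K$.

Thus we select the solution for which the observed output is most typical among its own extrapolations. Each $p_i$ is a positive multiple of $1/|\mathcal G|$, and $\Pi\le2$. So $\Pi$ takes finitely many values, and a maximizer exists.

**Theorem 1.** *In Model 1, assume (H1) and (H2).*

1. *For any choice of most generic solution, $D(\tilde a)\to0$ and $\max_{g\in\mathcal G}e_g(\tilde a)\to0$ in probability.*
2. *Every subsequence has a further subsequence along which a single generic ratio $\rho_i$ detects all wrong solutions. Namely, $\rho_i(a^*)\to1$ in probability, and for all $\varepsilon,\eta>0$ there is $\gamma<1$ such that, for large $d$,*
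$$\mathbb P\big[\rho_i(a)\ge1/\gamma\ \text{ for all }a\in\mathcal K\text{ with }D(a)\ge\varepsilon\big]\ge1-\eta.$$

No moment bound, sparsity or mixing condition is imposed on $k$. The first layer can therefore be replaced by a nonlinear network.

**Corollary 1.** *Let $X=a^**(g_0\cdot V)$, where $V$ is any nonzero random signal independent of $g_0$. Suppose that $V/\|V\|_2$ has $U^2$ norm tending to zero in probability. Suppose also that its histogram is at Kolmogorov distance at least a fixed $\delta_0>0$ from the standard Gaussian, with probability tending to one. Then the most generic solution computed from a single sample of $X$ satisfies $D(\tilde a)\to0$ in probability.*

Assumption (H2) cannot be dropped.

**Proposition 2.** *Let $n=1$, let $\mathcal K$ contain $(2,1)/\sqrt5$ and $(1,2)/\sqrt5$, and let $k$ be normalized Gaussian white noise. Then (H1) holds in probability, but every learner has expected error $\mathcal E$ at least $1/\sqrt{10}-o(1)$ for one of these two choices of $a^*$.*

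## 3 How SGD Affects Extrapolation with Local Filters

Let $n=1$, and write $\widehat k(u)=\mathbb E_xk(x)e^{-2\pi iux/d}$. Like BSJS, we assume here that $k$ is invertible, meaning that $\widehat k$ has no zero. Fix $a^*\in\mathcal K$ whose first and last nonzero taps are $m-1\ge1$ apart.

The learner trains an unconstrained first layer and a filter $a$ on a fixed window $I$ of $M$ consecutive taps, which contains the support of $a^*$. It runs SGD on the squared error, with fresh noise added to $c$ at each step.

On the solution set, the trace of the Hessian is proportional to
$$T(a)=|a|_2^2+M\|k_a\|_2^2=|a|_2^2+M\sum_u\frac{|\widehat c(u)|^2}{|\widehat a(u/d)|^2}.\tag{2}$$
Here $k_a$ is defined by division in the Fourier domain. The sublevel sets of $T$ are compact. As the learning rate tends to zero, SGD follows the gradient flow of $T$ on the solution set (App. B.2). We call the limit points of this flow *SGD solutions*.

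The spectral density ratio of BSJS is
$$\rho(a)=\frac{\sum_{u\ne0}|\widehat c(u)|^2}{P(a)},\qquad P(a)=\mathbb E_g\sum_{u\ne0}|\widehat a(gu/d)|^2|\widehat k_a(u)|^2 .$$

**Theorem 2.** *Assume (H1).*

1. *If $M\ge3m$, there is $c_0>0$, depending only on $a^*$ and $I$, such that with probability tending to one every SGD solution has $\mathcal E(a)\ge c_0$.*
2. *Suppose $I=-I$ and $\widehat{a^*}>0$. Start the flow at any solution with $\widehat a>0$, for instance the true one. Its limit satisfies*
$$\rho(a)\ge\rho_I-o_P(1),\qquad \mathcal E(a)\ge1-\rho_I^{-1/2}-o_P(1),$$
*where*
$$\rho_I=\sup_{\operatorname{supp}b\subset I,\ \widehat b>0}\Big(|b|_2^2\int_0^1(\widehat{a^*}/\widehat b)^2\Big)^{-1}>1 .$$
*As the window grows, $\rho_I$ increases to $\int(\widehat{a^*})^2\big/\big(\int\widehat{a^*}\big)^2$.*

The last quantity is the counterpart, for a local filter, of the ratio $\mathbb E[c_1^2]/\mathbb E[c_1]^2$ in Proposition 6 of BSJS. Under (H1) and (H2), SGD keeps a positive error even when started at the truth, while the error of the most generic solution vanishes.

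**Conclusion.** For a local second layer, genericity identifies the mechanisms well enough to extrapolate, and SGD does not. Theorem 1 is asymptotic: we give no rate and no efficient algorithm for maximizing $\Pi$. The second layer is linear throughout, and Theorem 2 concerns the small-step limit of SGD.

## Ethical Impact

This work is theoretical. Its guarantees depend on the two mechanisms being placed independently, and this should be justified before predicted interventions are used for decisions.

# Technical appendix

## A Proofs of main text results

A uniform $n\times n$ matrix over $\mathbb Z_d$ is invertible with probability $1-O(1/d)$. When proving convergence in probability, we may therefore give $g$ independent uniform columns. Then $gj$ is uniform on $\Gamma$ for fixed $j\ne0$ and large $d$.

Put $h_gf(x)=\sum_jh_jf(x-gj)$. For invertible $g$ we have $h*(g\cdot f)=g\cdot(h_gf)$, so our norms can be computed on $h_gf$.

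### A.1 Proof of Proposition 1

Expanding the norm gives
$$\|h_gf\|_{U^s}^{2^s}=\sum_{j:\{0,1\}^s\to\mathbb Z^n}\Lambda_j(g)\prod_\omega h_{j_\omega},\qquad \Lambda_j(g)=\mathbb E_{x,t}\prod_\omega f(x+\omega\cdot t-gj_\omega).$$
If $j$ is an affine function of $\omega$, a change of variables gives $\Lambda_j(g)=\|f\|_{U^s}^{2^s}$. These terms form the main term. It remains to show that $\mathbb E_g|\Lambda_j(g)|\to0$ for each non-affine $j$.

Such a $j$ has a nonzero second difference on some two-dimensional face. Reorder the coordinates and write $\omega=(\alpha,e)\in\{0,1\}^2\times\{0,1\}^{s-2}$, so that for some $e_0$,
$$q=j_{00,e_0}-j_{01,e_0}-j_{10,e_0}+j_{11,e_0}\ne0 .$$
For $t\in\Gamma^2$ let $G_e(x)=\prod_\alpha f(x+\alpha\cdot t-gj_{\alpha,e})$. Hölder's inequality gives $\|G_e\|_{U^{s-2}}\le\|f\|_{2^s}^4$. By the Gowers–Cauchy–Schwarz inequality,
$$|\Lambda_j(g)|\le\mathbb E_t\prod_e\|G_e\|_{U^{s-2}}\le C\,\mathbb E_t\|G_{e_0}\|_{U^{s-2}} .$$

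Consider the four points $x+\alpha\cdot t-gj_{\alpha,e_0}$. Given $g$, the first three are independent and uniform. The alternating sum of all four is $-gq$, which is uniform. Hence the four points are independent and uniform.

Write $\Delta_vf(x)=\prod_ef(x+e\cdot v)$ for $v\in\Gamma^{s-2}$. Independence gives
$$\mathbb E_{g,t}\|G_{e_0}\|_{U^{s-2}}^{2^{s-2}}=\mathbb E_v(\mathbb E_x\Delta_vf)^4\le C\,\mathbb E_v(\mathbb E_x\Delta_vf)^2=C\|f\|_{U^{s-1}}^{2^{s-1}}\to0 .$$
Jensen's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $|h|_2=1$, and let $(r,s)$ be admissible with $s\ne2$. Define $\gamma_{r,s}(h)\ge0$ by*
$$\gamma_{r,s}(h)^{2^s}=\sum_{x,t}\prod_\omega|h_{x+\omega\cdot t}|^r .$$
*Then $\gamma_{r,s}$ is continuous on $\ell^1$, and $\gamma_{r,s}(h)\le1$, strictly if $h$ has two nonzero taps.*

The bound is a Young-type inequality for Gowers norms (see Eisner and Tao 2012). We give a proof because we need the equality case.

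*Proof.* The sum is a bounded multilinear form on $\ell^1$, evaluated at $(|h_j|)_j$, so it is continuous. If $s=1$, then $r\ge3$ and $\gamma_{r,1}=\sum|h_j|^r\le|h|_\infty$.

Let $s\ge3$. Let $Q(x,t)$ be the product of $|h_{x+\omega\cdot t}|$ over the vertices $\omega$ with at most one coordinate equal to $1$. Define $Q'$ likewise using the vertices with at most one coordinate equal to $0$. These vertex sets are disjoint. Changes of variables give $\sum Q^2=\sum Q'^2=1$, so $\sum QQ'\le1$.

Unless $(r,s)=(1,3)$, each summand contains at least one factor beyond $QQ'$. Hence $\gamma_{r,s}^{2^s}\le|h|_\infty$.

For $(1,3)$, equality forces $Q=Q'$ everywhere. Taking $t=(y,y,0)$ gives $|h_xh_{x+y}|=|h_{x+y}h_{x+2y}|$. For $y\ne0$, the function $x\mapsto|h_xh_{x+y}|$ is thus $y$-periodic and summable, hence zero. So $h$ has one tap. ∎

Consider a sequence of unit signals satisfying (H1), and an admissible $(r,s)$. We say the sequence has *type $(r,s)$* in either of two cases.

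* **(A)** Its moments are bounded, and $N_{r',s'}(k)\to0$ whenever $r'<r$, or $r'=r$ and $s'<s$.
* **(B)** $s=1$, $r\ge4$ is a power of two, $\|k\|_{r/2}$ is bounded, and $\|k\|_r\to\infty$.

For a unit signal $f$ and even $r$,
$$N_{r,1}(f)=\|f\|_r^r+O(\|f\|_r^{r-2}).\tag{3}$$

Under (H2), every subsequence has a further subsequence of some type $(r,s)$ with $N_{r,s}(k)$ bounded away from zero. If some moment is unbounded, take the least power of two for which this happens and use (3). Otherwise, make all $N_{r,s}(k)$ converge by a diagonal argument, and take the lexicographically first nonzero limit. Its index is admissible, since $N_{1,1}\le N_{1,2}\to0$ and $N_{2,1}=0$.

Define the compact sets
$$\mathcal H=\{b^{-1}*a:a,b\in\mathcal K\},\qquad \mathcal H_\varepsilon=\{h\in\mathcal H:|h|_1-|h|_\infty\ge\varepsilon\}.$$
The set $\mathcal H$ is closed under inversion. So for $h\in\mathcal H$, all $p\ge1$ and all $f$,
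$$C^{-1}\|f\|_p\le\|h*f\|_p\le C\|f\|_p.\tag{4}$$

**Lemma 2.** *Let $k$ have type $(r,s)$, and put $N=N_{r,s}$.*

* *(a) $\sup_{h\in\mathcal H}N(h*(g\cdot k))\le N(k)+o_P(1+N(k))$. The left side is always at most $C(1+N(k))$.*
* *(b) For $\varepsilon,\eta>0$ there is $\gamma<1$ such that, with probability at least $1-\eta-o(1)$,*
$$\sup_{h\in\mathcal H_\varepsilon}N(h*(g\cdot k))\le\gamma N(k)+o(1+N(k)).$$
* *(c) There are sets $S_d\subset\mathcal G$ of density tending to one such that, for all $g_d\in S_d$ and $h_d\in\mathcal H$, the normalized signals $h_d*(g_d\cdot k)$ have type $(r,s)$.*

*Proof.* The deterministic bound in (a) follows from (3), (4) and Hölder's inequality.

By scale invariance we normalize $|h|_2=1$. The same inequalities show that the functions $h\mapsto N(h*(g\cdot k))/(1+N(k))$ are equicontinuous near the normalized set $\mathcal H$, uniformly in $d$ and $g$. The same holds for the main terms below. By a finite net argument, expansions proved for each finitely supported $h$ therefore hold uniformly on $\mathcal H$.

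Fix such an $h$. By (1), $\|h_gk\|_2=1+o_P(1)$, so normalizing $h_gk$ only affects the error terms.

*Case (B).* Expand $\mathbb E_x(h_gk)^r$. The diagonal terms sum to $\|k\|_r^r\sum_jh_j^r$. Every other term contains $k(x-gi)k(x-gj)$ with $i\ne j$. These two arguments are independent and uniform. By Hölder's inequality in $(x,g)$, the term has mean absolute value $O(\|k\|_{r/2}^2\|k\|_r^{r-2})$. With (3), this gives
$$N(h_gk)=\Big(\sum_jh_j^r+o_P(1)\Big)N(k).$$
Lemma 1 and compactness give (a) and (b). Part (c) follows from (4) and $\|h*f\|_{U^2}\le|h|_1\|f\|_{U^2}$.

*Case (A).* Since $|h|_2=1$, the generating function $e^{zy-z^2/2}$ of the Hermite polynomials gives
$$\mathrm{He}_r\Big(\sum_jh_jy_j\Big)=\sum_{|\alpha|=r}\frac{r!}{\alpha!}\prod_jh_j^{\alpha_j}\mathrm{He}_{\alpha_j}(y_j).$$
Substitute $y_j=k(x-gj)$. The terms with a single nonzero $\alpha_j$ add up to $(h^r)_gF$, where $F=\mathrm{He}_r(k)$ and $h^r$ is the entrywise power.

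Each remaining term is a multiple of $W_g(x)=\prod_{j\in J}f_j(x-gj)$, where $f_j=\mathrm{He}_{\alpha_j}(k)$ and $1\le\alpha_j<r$. All Gowers norms of these $f_j$ tend to zero. The quantity $\mathbb E_g\|W_g\|_{U^s}^{2^s}$ is an average over the linear forms $x+\omega\cdot t-gj$, whose variables are $x$, $t$ and the columns of $g$. These forms are distinct and have coefficient one on $x$, so no two are proportional. By App. B.1, the average tends to zero. Hence
$$N(h_gk)=\|(h^r)_gF\|_{U^s}+o_P(1).\tag{5}$$

If $s=1$, the main term in (5) is $|\sum_jh_j^r|\,N(k)$. If $s\ge3$, Proposition 1 applies to $F$, because $N_{r,s-1}(k)\to0$. In both cases $N(h_gk)\le\gamma_{r,s}(h)N(k)+o_P(1)$. Lemma 1 and compactness give (a) and (b).

If $s=2$, then $r\ge2$ and
$$\|(h^r)_gF\|_{U^2}^4=\sum_u\big|\widehat{h^r}(g^\top u/d)\big|^4\,|\widehat F(u)|^4 .$$
Since $|\widehat{h^r}|\le1$, part (a) follows.

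For (b), compactness provides a finite set $\mathcal Q\subset\mathbb Z^n\setminus\{0\}$ such that every $h\in\mathcal H_\varepsilon$ has two nonzero taps differing by some $q\in\mathcal Q$. For that $q$, we have $|\widehat{h^r}(\theta)|<1$ unless $q\cdot\theta\in\mathbb Z$. Put
$$U=\{\theta:\operatorname{dist}(q\cdot\theta,\mathbb Z)<\eta/(4|\mathcal Q|)\text{ for some }q\in\mathcal Q\}.$$
Outside $U$, compactness gives $|\widehat{h^r}|\le\gamma_0<1$ uniformly on $\mathcal H_\varepsilon$.

For $u\ne0$ we have $\mathbb P[g^\top u/d\in U]\le\eta/2+o(1)$, uniformly in $u$. By Markov's inequality, with probability at least $1-\eta-o(1)$, the frequencies sent into $U$ carry at most half of $\sum_{u\ne0}|\widehat F(u)|^4$. Also $|\widehat F(0)|=N_{r,1}(k)\to0$. This proves (b) with $\gamma^4=(1+\gamma_0^4)/2$.

For (c), bounded moments and (H1) are inherited as in case (B). Applying (a) at an earlier admissible index gives $\sup_hN_{r',s'}(h*(g\cdot k))=o_P(1)$. A diagonal argument over these countably many indices yields $S_d$. ∎

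We now prove the theorem.

*Step 1: wrong solutions have low scores.* Fix $\varepsilon,\delta>0$. Let $B_d$ be the event that some $a\in\mathcal K$ has $D(a)\ge\varepsilon$ and $\Pi(a)\ge\delta$. Suppose that $\mathbb P(B_d)\ge2\eta>0$ along a subsequence. Pass to a further subsequence of type $(r,s)$ on which $N(k)$ is bounded away from zero, where $N=N_{r,s}=N_i$.

For large $d$, choose a value of $g_0$ that lies in $B_d$, in $S_d$ and in the event of Lemma 2(b). Let $a_d$ be a witness for $B_d$. By parts (b) and (c), the deterministic sequence
$$k'=k_{a_d}=(a_d^{-1}*a^*)*(g_0\cdot k)$$
has type $(r,s)$ after normalization, and $N(k')\le(\gamma+o(1))N(k)$. Applying part (a) to $k'$ gives
$$\varphi_i(a_d*(g\cdot k'))\le(\gamma+o_P(1))N(k).\tag{6}$$
On the other hand, taking $b=a^*$ shows that $\varphi_i(c)\ge N(k)$. Thus $p_i(a_d)\to0$, which contradicts $\Pi(a_d)\ge\delta$. Hence $\mathbb P(B_d)\to0$.

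*Step 2: the true solution has a high score.* Put $\psi(g)=\varphi_i(a^**(g\cdot k))$. By the group property, $p_i(a^*)$ is the fraction of $g$ with $\psi(g)\ge\psi(g_0)$. Since $g_0$ is uniform, $\mathbb P[p_i(a^*)\le t]\le t$. A union bound gives
$$\mathbb P[\Pi(a^*)<\delta]\le\sum_i2^{-i}\delta=\delta.$$
As $\Pi(\tilde a)\ge\Pi(a^*)$, we obtain $\mathbb P[D(\tilde a)\ge\varepsilon]\le\delta+o(1)$ for every $\delta>0$.

*Step 3: extrapolation.* Write $a^{-1}*a^*=z\delta_t+w$, where $\delta_t$ is a unit tap and $|w|_1=D(a)$. Then $k_a=z\tau_tk^*+w*k^*$. So $a*(g\cdot k_a)$ is within $|a|_1D(a)$ of a translate of $za*(g\cdot k^*)$. Moreover $z\delta_t*a=a^*-a*w$. Consequently,
$$e_g(a)\le2|a|_1D(a)\qquad\text{for every }g.$$
This proves part 1.

*Step 4: generic ratios.* Work along a subsequence of type $(r,s)$ as in Step 1. Lemma 2(a) gives
$$N(k)\le\varphi_i(a^**(g\cdot k))\le(1+o_P(1))N(k).$$
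Its deterministic bound allows us to take expectations, so $\rho_i(a^*)\to1$ in probability.

For the same reason we may take expectations in (6). That estimate holds for every sequence of $g_0$ in $S_d$ and in the event of Lemma 2(b), and for every sequence $a_d$ with $D(a_d)\ge\varepsilon$. It therefore holds uniformly over these choices, and gives $\rho_i(a)\ge1/(\gamma+o(1))$. Replacing $\eta$ by $\eta/2$ and slightly increasing $\gamma$ proves part 2. ∎

### A.3 Proof of Corollary 1

Choose $\eta_d\to0$ slowly. With probability tending to one, $V/\|V\|_2$ belongs to the set of unit signals with $U^2$ norm at most $\eta_d$ and histogram at distance at least $\delta_0$ from the Gaussian.

For each $d$, select a signal in this set that maximizes the probability, over $g_0$, that some most generic solution has $D\ge\varepsilon$. The resulting sequence satisfies (H1) and (H2), so this probability tends to zero by Theorem 1. Now condition on $V$ and use the scale invariance of $\Pi$. ∎

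### A.4 Proof of Proposition 2

For Gaussian white noise, each empirical autocorrelation at a nonzero lag has fourth moment $O(d^{-2})$. A union bound gives $\max_{y\ne0}|C_k(y)|=o_P(1)$, and (H1) follows.

Call the two filters $a$ and $a'$, and put $h=a'^{-1}*a$. Since $|\widehat h|=1$, both $k$ and $k'=h*k$ are uniform on the unit sphere. Stretching preserves this law, so we may regard them as the true first layers. The two models are then coupled to give the same observation $a*k=a'*k'$.

The extrapolations $a*(g\cdot k)$ and $\tau_t(a'*(g\cdot k'))$ have norms $1+o_P(1)$. Their inner product is
$$\sum_{i,j,l}a_ia'_jh_l\,C_k\big(g(t+j-i)+l\big).$$
Truncating to $|l|\le L$ costs an error that is uniformly small for large $L$. For all but $O(L)$ values of $g$, neither $g$ nor $2g$ is within $2L$ of zero modulo $d$. For these $g$ and any $t$, at most one pair $(j-i,l)$ makes the argument of $C_k$ vanish.

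The cross-correlations of $a$ and $a'$ are at most $4/5$, and $|h_l|\le1$. So the inner product is at most $4/5+o_P(1)$, uniformly in $t$, for a fraction $1-o(1)$ of the $g$.

The two families of extrapolations are thus at distance at least $\sqrt{2/5}-o_P(1)$, in the pseudometric that defines $\mathcal E$. By the triangle inequality, the two expected errors of any learner sum to at least $\sqrt{2/5}-o(1)$. ∎

### A.5 Proof of Theorem 2

Let $\nu_d=\sum_u|\widehat{k^*}(u)|^2\delta_{u/d}$, a probability measure on the circle. Its $j$-th Fourier coefficient is $C_k(g_0j)$. By (H1), $\nu_d$ converges weakly to Lebesgue measure in probability. It therefore suffices to treat deterministic sequences with this convergence. For them, $\widehat{k^*}(0)\to0$, $\|c\|_2\to1$ and $P(a^*)\to1$.

*Part 1.* Limit points of the flow are stationary points of (2). They satisfy
$$\langle a,v\rangle=M\sum_u|\widehat k_a(u)|^2\operatorname{Re}\frac{\widehat v(u/d)}{\widehat a(u/d)}\qquad\text{for all }v\in\mathbb R^I.$$
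Taking $v=a$ gives $|a|_2^2=M\|k_a\|_2^2$. Hence $\alpha=a/|a|_2$ satisfies
$$\langle\alpha,v\rangle=\sum_u\frac{|\widehat k_a(u)|^2}{\|k_a\|_2^2}\operatorname{Re}\frac{\widehat v(u/d)}{\widehat\alpha(u/d)}.\tag{7}$$

If no $c_0$ exists, there is a sequence of models with $\nu_d$ tending to Lebesgue measure, and of stationary points with $\mathcal E(a)\to0$. Pass to a subsequence with $\alpha\to\alpha_\infty$.

Translations preserve Fourier moduli, and for $u\ne0$ the product $gu$ is uniform on the nonzero frequencies. Comparing moduli frequency by frequency gives
$$\mathcal E(a)^2\ge\Big(\sum_{u\ne0}|\widehat{k^*}(u)|^2\Big)\min_{z\in\mathbb R}\ \mathbb E_{w\ne0}\Big(z|\widehat\alpha(w/d)|-|\widehat{a^*}(w/d)|\Big)^2 .$$
Both filters have unit norm, so $|\widehat\alpha_\infty|=|\widehat{a^*}|$. In particular $\widehat\alpha_\infty$ has no zero. The weights in (7) are proportional to $|\widehat{a^*}/\widehat\alpha|^2\nu_d$, so they converge to Lebesgue measure. Therefore
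$$\langle\alpha_\infty,v\rangle=\operatorname{Re}\int_0^1\widehat v/\widehat\alpha_\infty\qquad\text{for all }v\in\mathbb R^I .$$

The filters $\alpha_\infty$ and $a^*$ have the same autocorrelation, so the extreme nonzero taps of $\alpha_\infty$ are also $m-1$ apart. Since $M\ge3m$, one of its translates by $\pm(m-1)$ is supported in $I$. Take this translate as $v$. The right side is zero, while the left side is the product of the two extreme taps. This is a contradiction.

*Part 2.* In the coordinate $a$, the Euclidean metric on the solution set is
$$|v|_2^2+d\sum_u|\widehat c(u)|^2\,|\widehat v(u/d)|^2\big/|\widehat a(u/d)|^4 .$$
Reversing the taps preserves both this metric and $T$, so the flow keeps $a$ symmetric. Since $T$ decreases, no $\widehat a(u/d)$ reaches zero. The flow thus stays in the convex cone of symmetric filters with all $\widehat a(u/d)>0$. On this cone $T$ is strictly convex, so the flow converges to its minimizer.

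Minimizing (2) over rescalings of $a$ gives $2\sqrt M\,|a|_2\|k_a\|_2$. The limit therefore minimizes $|a|_2\|k_a\|_2$ on the cone. For any fixed $b$ in the definition of $\rho_I$,
$$P(a)\le\frac d{d-1}|a|_2^2\|k_a\|_2^2\le\frac d{d-1}|b|_2^2\int(\widehat{a^*}/\widehat b)^2\,d\nu_d .$$
Thus $\limsup P(a)\le1/\rho_I$, which gives the bound on $\rho$. The reverse triangle inequality on the nonzero frequencies gives $\mathcal E(a)\ge P(a^*)^{1/2}-P(a)^{1/2}$, and hence the bound on $\mathcal E$.

To see that $\rho_I>1$, take $b=a^*+t\delta_0$. At $t=0$, the quantity $|b|_2^2\int(\widehat{a^*}/\widehat b)^2$ equals one and has derivative $2\int\widehat{a^*}-2\int1/\widehat{a^*}$. This is negative: $\widehat{a^*}$ is positive, nonconstant and of unit $L^2$ norm, so $\int\widehat{a^*}<1<\int1/\widehat{a^*}$.

Finally, the Cauchy–Schwarz inequality gives $\rho_I\le(\int\widehat{a^*})^{-2}$. Taking for $\widehat b$ the Fejér means of $(\widehat{a^*})^{1/2}$ approaches this bound as $I$ grows. ∎

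## B Background

### B.1 Gowers norms

We use the following standard facts (Gowers 2001). Each $\|\cdot\|_{U^s}$ is a seminorm, with
$$\|f\|_{U^1}=|\mathbb Ef|,\qquad \|f\|_{U^2}^4=\sum_u|\widehat f(u)|^4,\qquad \|f\|_{U^s}\le\|f\|_{2^s}.$$
The Gowers–Cauchy–Schwarz inequality states that
$$\Big|\mathbb E_{x,t}\prod_\omega f_\omega(x+\omega\cdot t)\Big|\le\prod_\omega\|f_\omega\|_{U^s}.$$

We also use the generalized von Neumann theorem (Green and Tao 2010; Gowers and Wolf 2010). Let $L_1,\dots,L_\ell$ be $\ell\ge2$ integer linear forms, no two proportional, in variables ranging over $\Gamma$. For large prime $d$ and $|f_i|\le1$,
$$\Big|\mathbb E\prod_if_i(L_i)\Big|\le\min_i\|f_i\|_{U^{\ell-1}}.$$

For functions with bounded moments, truncate at height $B$. The discarded parts have norm $O(B^{-\ell})$ in every fixed $L^p$, uniformly in $d$. By Hölder's inequality, the average is then at most $B^{\ell-1}\|f_1\|_{U^{\ell-1}}+O(1/B)$ in absolute value. So it tends to zero whenever $\|f_1\|_{U^{\ell-1}}\to0$.

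### B.2 The small-step limit of SGD

Let $F$ be smooth, with surjective derivative on $\{F=c\}$. Run SGD with learning rate $\lambda$ on $\frac12|F(\theta)-c-\xi|^2$, where $\xi$ is redrawn at each step with i.i.d. symmetric two-point or centered Gaussian entries. Start from a point whose noiseless gradient flow converges to $\theta_0\in\{F=c\}$.

Consider the gradient flow of the Hessian trace on $\{F=c\}$, started at $\theta_0$, and suppose it stays in a compact set. For each $t>0$, iterate $\lfloor t/\lambda^2\rfloor$ converges in probability, as $\lambda\to0$, to the point of this flow at a time proportional to $t$ (Li et al. 2022, Corollary 5.2; Shalova et al. 2024, Theorem 4.7 and its label noise example).

In Section 3 the derivative is surjective because $a$ is invertible at every solution, and compactness follows from (2).
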